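# Bandit Convex Optimization by Averaging Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bandit algorithm that explores by playing the average of a few random vertices of the constraint set. For smooth convex losses in dimension $n$, its regret over $T$ rounds is $\tilde O(n^{1/3}T^{2/3})$ on the simplex and $\tilde O(n^{1/2}T^{2/3})$ on every polytope with polynomially many vertices. Up to logarithmic factors, the first bound is minimax optimal for $n\le T\le n^4$, already for portfolio selection. The second is optimal for $n^{3/2}\le T\le n^3$ on some such polytope. Learning thus begins after about $n$ and $n^{3/2}$ rounds, respectively, whereas earlier guarantees for convex losses need at least $n^2$. Without smoothness, the minimax regret on the simplex is $\tilde\Theta(n\sqrt T)$ for $n^2\le T\le n^3$.

## 1 Introduction

In bandit convex optimization (BCO), a learner repeatedly picks a point of a convex set $\mathcal K\subseteq\mathbb R^n$ and sees only the value of the current convex loss at that point. Its regret compares its total loss over $T$ rounds with that of the best fixed point.

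Chen, Zhang and Karbasi (2019) gave a projection-free algorithm for this problem with regret $O(nT^{4/5})$. It builds its iterate out of vertices by Frank–Wolfe steps. To explore, it adds the spherical perturbation of Flaxman et al. (2005). One of their experiments selects a portfolio of $n=100$ stocks over roughly $1{,}200$ trading days, so that $n<T<n^2$.

To our knowledge, no guarantee for general convex or smooth convex losses is informative in that range. The $T^{3/4}$ bounds are at best $\sqrt n\,T^{3/4}$ (Flaxman et al., 2005; Garber and Kretzu, 2020). The bound of Saha and Tewari (2011) for smooth losses is $\tilde O(n^{2/3}T^{2/3})$ on the ball and $\tilde O(nT^{2/3})$ on the simplex. The best general $\sqrt T$ bound is $\tilde O(n^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). Each is at least $T$ when $T\le n^2$.

A short combination of random vertices already fluctuates around its mean. This suggests a question: *can the vertices do the exploring, and how soon can the learner then start to learn?* We show that they can, and that the resulting rates are optimal over polynomially long ranges of horizons (Table 1).

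| Constraint set | Losses | Minimax regret (**this work**) | Range |
|---|---|---|---|
| Simplex | smooth, or portfolio | $\tilde\Theta(n^{1/3}T^{2/3})$ | $n\le T\le n^4$ |
| Worst polytope with $\mathrm{poly}(n)$ vertices | smooth | $\tilde\Theta(n^{1/2}T^{2/3})$ | $n^{3/2}\le T\le n^3$ |
| Simplex | bounded gradients only | $\tilde\Theta(n\sqrt T)$ | $n^2\le T\le n^3$ |

*Table 1. Below each range, the minimax regret is $\tilde\Theta(T)$.*

### Our Contributions

**Learning in fewer than $n^2$ rounds.** One algorithm attains the first two rows of Table 1. It uses no projection, interior ball or barrier. On the simplex, a round takes $O(n+k)$ operations, where $k$ is the number of vertices averaged.

**Matching lower bounds.** Our lower bounds hold for all learners, even with unlimited computation and full knowledge of $\mathcal K$. For linear losses, every polytope with polynomially many vertices can be learned in $\tilde O(n)$ rounds (Bubeck et al., 2012). For smooth losses, we show that the worst-case exponent is exactly $3/2$.

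**Techniques.** In an average of $k$ vertices, each vertex affects a smooth loss linearly, up to an error of order $k^{-2}$. A round therefore acts like $k$ rounds of a misspecified linear bandit that share one observation. Least squares amplifies the error by a constant on the simplex and by $\sqrt n$ in general.

This amplification is known to be unavoidable for arbitrary errors on a finite action set (Du et al., 2020; Lattimore et al., 2020). Here the loss must remain convex and smooth, and the learner may query the whole convex hull. We build such a loss from the value of a sparse regression problem, and we analyze it by decoupling and concentration on the sphere.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\Delta_n=\operatorname{conv}\{e_1,\dots,e_n\}$ for the simplex. The symbols $c,C,n_0$ denote positive universal constants.

Let $\mathcal K=\operatorname{conv}\{v_1,\dots,v_N\}\subseteq\mathbb R^n$ with $N\ge2$. If $\mathcal K$ is not full-dimensional, matrices are inverted on the span of $\mathcal K-\mathcal K$. Let $\|\cdot\|_{\mathcal K}$ be the norm on this span with unit ball $\mathcal K-\mathcal K$. A differentiable function $f$ is *$\beta$-smooth* if
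$$\langle\nabla f(x)-\nabla f(y),z\rangle\le\beta\|x-y\|_{\mathcal K}\qquad\text{for all }x,y\in\mathcal K,\ z\in\mathcal K-\mathcal K .$$
An $L$-Lipschitz gradient on a set of diameter $D$ gives $\beta=LD^2$. If $f$ is convex and $\beta$-smooth, then integration gives
$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac\beta2\|y-x\|_{\mathcal K}^2 .\tag{1}$$

### 2.2 Bandit Convex Optimization

The losses $f_1,\dots,f_T$ are fixed in advance. In round $t$ the learner plays $y_t\in\mathcal K$ and observes $f_t(y_t)$. Its expected regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^Tf_t(y_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u).$$
Let $\mathcal F_\beta$ be the class of convex $\beta$-smooth functions with $|f|\le1$ and $\|\nabla f\|\le1$ on $\mathcal K$. For $\beta=\infty$ this is the class of Chen et al. (2019), up to scaling. We write $\mathcal R^*_T(\mathcal K,\beta)$ for the minimax expected regret over sequences in $\mathcal F_\beta$.

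### 2.3 Standard Tools

**Lemma 1** (Kiefer and Wolfowitz, 1960, applied to the vectors $(v_i,1)$). *There is a distribution $\pi$ on the vertices whose mean $x_\pi$ and covariance $\Sigma_\pi$ satisfy $(v_i-x_\pi)^\top\Sigma_\pi^{-1}(v_i-x_\pi)\le n$ for all $i$.*

On the simplex, $\pi$ is uniform.

**Lemma 2** (exponential weights; see Bubeck et al., 2012). *Let $q_t(i)\propto\exp(-\eta\sum_{s<t}\ell_s(i))$ on $[N]$, where $\eta|\ell_t(i)|\le1$. Then every distribution $w$ on $[N]$ satisfies*
$$\sum_t\langle q_t-w,\ell_t\rangle\le\frac{\log N}\eta+\eta\sum_t\sum_iq_t(i)\ell_t(i)^2 .$$

**Lemma 3** (Lévy; see Milman and Schechtman, 1986). *Let $\Phi$ be $L$-Lipschitz on the unit sphere of $\mathbb R^n$, and let $u$ be uniform on the sphere. Then $\Phi(u)$ differs from its median by more than $Ls$ with probability at most $2e^{-(n-2)s^2/2}$.*

## 3 Algorithms and Main Results

Algorithm 1 keeps a distribution on the vertices and plays the average of $k$ independent draws. Such a point has the same form as the output of $k$ Frank–Wolfe steps with step sizes $1,\frac12,\dots,\frac1k$. As with spherical smoothing, the gradient estimate is the observed loss times the inverse covariance of the played point times its displacement. A bonus offsets the bias of this estimate.

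> **Algorithm 1: Vertex Averaging**
>
> **Input:** vertices $v_1,\dots,v_N$, smoothness $\beta$, parameters $k,\eta,\gamma$.
>
> For $t=1,\dots,T$:
> 1. Set $q_t(i)\propto\exp(-\eta\sum_{s<t}\ell_s(i))$ and $p_t=(1-\gamma)q_t+\gamma\pi$.
> 2. Let $x_t$ and $\Sigma_t$ be the mean and covariance of a vertex drawn from $p_t$. Set
> $$\kappa_t(i,j)=(v_i-x_t)^\top\Sigma_t^{-1}(v_j-x_t),\qquad\Lambda_t(i)=\sum_jp_t(j)|\kappa_t(i,j)| .$$
> 3. Draw $I_1,\dots,I_k$ independently from $p_t$. Play $y_t=\frac1k\sum_lv_{I_l}$.
> 4. Set $g_t=kf_t(y_t)\Sigma_t^{-1}(y_t-x_t)$ and $\ell_t(i)=\langle g_t,v_i-x_t\rangle-\frac\beta{2k}\Lambda_t(i)$.

A round takes time polynomial in $n$, $N$ and $k$. On the simplex no matrix is needed: Section 4 shows that $\langle g_t,e_i-x_t\rangle=kf_t(y_t)\big(y_{t,i}/p_t(i)-1\big)$ and $\Lambda_t(i)=2(1-p_t(i))$.

**Theorem 1 (Proof in Section 4).** *Let every $f_t$ be convex and $\beta$-smooth, with $|f_t|\le M$. Put $\Lambda=2$ if the vertices are affinely independent, and $\Lambda=\sqrt n$ otherwise. With $\eta=M^{-1}\sqrt{\log N/(20knT)}$ and $\gamma=\min\{1,8\eta Mkn\}$, Algorithm 1 satisfies*
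$$\mathcal R_T\le\frac{2\beta\Lambda T}k+9M\sqrt{knT\log N}.$$
*For $k=1+\lfloor(\beta\Lambda/M)^{2/3}(T/(n\log N))^{1/3}\rfloor$, this is at most*
$$C\Big(M\sqrt{nT\log N}+(\beta M^2\Lambda\,n\log N)^{1/3}T^{2/3}\Big).$$

The next two theorems show that both values of $\Lambda$ lead to the right rate.

**Theorem 2 (Proof in Section 5).** *For all $n\ge10$, $T\ge1$ and $\beta\in[0,\infty]$,*
$$\mathcal R_T^*(\Delta_n,\beta)\ge c\min\Big\{T,\ \sqrt{nT}+(\beta n)^{1/3}T^{2/3},\ n\sqrt T\Big\}.$$

**Theorem 3 (Proof in Section 5).** *For every $n\ge n_0$, there is a polytope $\mathcal K$ in the unit ball of $\mathbb R^n$ with $n^{10}$ vertices such that, for all $T\ge1$ and $\beta\ge1$,*
$$\mathcal R_T^*(\mathcal K,\beta)\ge c\min\Big\{T,\ \beta^{1/3}\sqrt{\frac n{\log n}}\;T^{2/3},\ \frac{n\sqrt T}{\log n}\Big\}.$$

In portfolio selection, $\mathcal K=\Delta_n$ and $f_t(x)=-\log\langle r_t,x\rangle$, so the investor sees only the return of the chosen portfolio. For this problem we also find the dependence on the size of the price movements.

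**Theorem 4 (Proof in Appendix A).** *Let $n\ge n_0$, $0<a\le\frac12$ and $n\le T\le n^4/a^2$. For price relatives $r_t\in[1-a,1+a]^n$, the minimax expected regret lies between*
$$c\big(a\sqrt{nT}+a^{4/3}n^{1/3}T^{2/3}\big)\quad\text{and}\quad C\big(a\sqrt{nT\log n}+a^{4/3}(n\log n)^{1/3}T^{2/3}\big).$$
*Algorithm 1 attains the upper bound while holding $O(1+(a^2T/n)^{1/3})$ assets per round.*

By Theorem 2, no method can start learning before order $n^2$ rounds if smoothness is dropped. A second algorithm, which uses a barrier and perturbs every coordinate, matches the lower bound in that case.

**Theorem 5 (Proof in Appendix B).** *For $T\ge n\ge2$, we have $\mathcal R_T^*(\Delta_n,\infty)\le C\big(n\sqrt{T\log T}+T/\sqrt n\big)$.*

Theorems 1 and 5 show that Theorem 2 is tight up to logarithmic factors for every $\beta\in[0,\infty]$ and every $T\le n^3$. This is the whole range in which the general bound $n^{3/2}\sqrt T$ is vacuous.

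## 4 Proof of Theorem 1

We may assume that $8\eta Mkn\le1$ and $\beta/(2k)\le M$, since otherwise the claimed bound exceeds $2MT$.

Fix a round, condition on the past, and drop the index $t$. The definitions of $x$ and $\Sigma$ give
$$\sum_jp(j)\kappa(i,j)=0,\qquad\sum_jp(j)\kappa(i,j)(v_j-x)=v_i-x,\tag{2}$$
$$\sum_jp(j)\kappa(i,j)^2=\kappa(i,i),\qquad\sum_ip(i)\kappa(i,i)\le n.\tag{3}$$

**Lemma 4.** *We have $\sum_ip(i)\Lambda(i)\le\Lambda$, $\ \eta|\ell(i)|\le1$, and $\mathbb E\sum_ip(i)\ell(i)^2\le4M^2kn$.*

*Proof.* By Cauchy–Schwarz and (3), $\Lambda(i)^2\le\kappa(i,i)$, and hence $\sum_ip(i)\Lambda(i)\le\sqrt n$. By (2), the weights $p(j)(1+\kappa(i,j))$ sum to one and have barycenter $v_i$. If the vertices are affinely independent, these weights must equal $\mathbf 1\{i=j\}$. In that case $\kappa(i,j)=\mathbf 1\{i=j\}/p(i)-1$ and $\Lambda(i)=2(1-p(i))\le2$.

Next, $\Sigma\succeq\gamma\Sigma_\pi$. By Lemma 1, $\mathcal K$ has diameter at most $2\sqrt n$ in the norm defined by $\Sigma_\pi^{-1}$. Thus $|\kappa(i,j)|\le4n/\gamma$. Since
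$$\langle g,v_i-x\rangle=f(y)\sum_{l=1}^k\kappa(i,I_l),\tag{4}$$
we get $|\ell(i)|\le(Mk+M)\cdot4n/\gamma\le1/\eta$.

The summands in (4) are independent and centered, with variance $\kappa(i,i)$. Therefore $\mathbb E\,\ell(i)^2\le2M^2k\,\kappa(i,i)+2M^2\kappa(i,i)$, and (3) gives the last claim. ∎

Replace the first sampled vertex by the mean, and set
$$z=\frac{x+v_{I_2}+\dots+v_{I_k}}k\in\mathcal K,\qquad G=\mathbb E\,\nabla f(z).$$
Then $z$ is independent of $I_1$, and $y-z=(v_{I_1}-x)/k$ satisfies $\|y-z\|_{\mathcal K}\le1/k$.

**Lemma 5.** *For every $u\in\mathcal K$ and $i\in[N]$,*
$$\mathbb Ef(y)-f(u)\le\langle G,x-u\rangle+\beta/k\qquad\text{and}\qquad\mathbb E\,\ell(i)\le\langle G,v_i-x\rangle .$$

*Proof.* Using convexity, exchangeability of the draws, and smoothness, in that order,
$$\mathbb Ef(y)-f(u)\le\mathbb E\langle\nabla f(y),y-u\rangle=\mathbb E\langle\nabla f(y),v_{I_1}-u\rangle\le\mathbb E\langle\nabla f(z),v_{I_1}-u\rangle+\frac\beta k .$$
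Independence of $z$ and $I_1$ gives the first claim.

By (1), $f(y)=f(z)+\frac1k\langle\nabla f(z),v_{I_1}-x\rangle+e$ with $0\le e\le\beta/(2k^2)$. By (4), exchangeability and (2),
$$\mathbb E\langle g,v_i-x\rangle=k\,\mathbb E[f(y)\kappa(i,I_1)]=\langle G,v_i-x\rangle+k\,\mathbb E[e\,\kappa(i,I_1)] .$$
The last term is at most $\frac\beta{2k}\Lambda(i)$, which is the bonus subtracted in $\ell(i)$. ∎

Now restore the index $t$. Write the best fixed point as $u=\sum_iw(i)v_i$, and put $w'=(1-\gamma)w+\gamma\pi$ and $u'=\sum_iw'(i)v_i$. We have $p_t-w'=(1-\gamma)(q_t-w)$ and $(1-\gamma)q_t\le p_t$. Lemmas 2 and 4 therefore give
$$\mathbb E\sum_t\langle p_t-w',\ell_t\rangle\le\frac{\log N}\eta+4\eta M^2knT .$$
Since $\sum_ip_t(i)(v_i-x_t)=0$, Lemma 4 gives $\langle p_t,\ell_t\rangle\ge-\beta\Lambda/(2k)$. Lemma 5 gives
$$\mathbb Ef_t(y_t)-f_t(u')\le-\mathbb E\langle w',\ell_t\rangle+\beta/k .$$
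Finally, convexity gives $f_t(u')\le f_t(u)+2\gamma M$. Summing these bounds,
$$\mathcal R_T\le\frac{\beta T}k\Big(1+\frac\Lambda2\Big)+\frac{\log N}\eta+20\eta M^2knT .$$
The theorem follows from $\Lambda\ge1$ and $2\sqrt{20}\le9$. ∎

## 5 Proofs of Theorems 2 and 3

Both proofs construct a family of losses whose values vary little across the family at every query point. The following testing lemma turns such a family into a lower bound, using only bounded losses that are observed exactly.

**Lemma 6.** *Let $\varepsilon\le\frac18$, and let $\{h_j\}\subseteq\mathcal F_\beta$ be a finite family with average $\bar h$. Suppose that $\min_{\mathcal K}h_j\le-\varepsilon/2$ for each $j$, and that everywhere on $\mathcal K$,*
$$|h_j|\le\varepsilon,\qquad|\bar h|\le\frac\varepsilon{10},\qquad\operatorname{avg}_j(h_j-\bar h)^2\le\frac1{2000\,T}.$$
*Then $\mathcal R^*_T(\mathcal K,\beta)\ge\varepsilon T/10$.*

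*Proof.* Let the $\zeta_t$ be independent and uniform on $[-1,1]$. In environment $j$, set
$$f_t=\tfrac12\zeta_t+\zeta_t^2\,\bar h+(1-\zeta_t^2)h_j\in\mathcal F_\beta .$$
In environment $0$, set $f_t=\frac12\zeta_t+\bar h$.

In environment $j$, observing $f_t(y)$ is equivalent to observing $\zeta_t+(1-\zeta_t^2)d$, where $d=2(h_j(y)-\bar h(y))\in[-\frac12,\frac12]$. Environment $0$ corresponds to $d=0$. The map $\zeta\mapsto\zeta+(1-\zeta^2)d$ is an increasing bijection of $[-1,1]$ with derivative $1-2d\zeta$. By a change of variables, the KL divergence from the uniform law to its image is
$$\mathbb E[(1-2d\zeta)\log(1-2d\zeta)]\le\mathbb E[(1-2d\zeta)(-2d\zeta)]=\tfrac43d^2 .$$
Let $P_j$ be the law of the transcript in environment $j$. The chain rule gives $\operatorname{avg}_j\mathrm{KL}(P_0\|P_j)\le16/6000$. By Pinsker's inequality, $\operatorname{avg}_j\mathrm{TV}(P_0,P_j)\le1/20$.

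The mean loss in environment $j$ is $m_j=\frac13\bar h+\frac23h_j$. It satisfies $|m_j|\le\varepsilon$ and $\min m_j\le-3\varepsilon/10$, and $\operatorname{avg}_jm_j=\bar h$. Hence
$$\operatorname{avg}_j\mathbb E_j\sum_tm_j(y_t)\ge\mathbb E_0\sum_t\bar h(y_t)-\frac{2\varepsilon T}{20}\ge-\frac{\varepsilon T}5 .$$
The regret averaged over $j$ and $(\zeta_t)$ is thus at least $\varepsilon T/10$, so some fixed sequence attains this value. ∎

### 5.1 The Simplex

We hide a pair of coordinates that pays off mainly when both are held together. Let $s=\max\{2\varepsilon/\beta,1/n\}$. For $i\ne j$, define
$$h_{ij}(x)=-\frac\varepsilon2\Big(x_i+x_j+s-\sqrt{(x_i-x_j)^2+s^2}\Big).$$
If $\beta=0$, take the linear limit $s\to\infty$.

The function $h_{ij}$ is convex and $(2\varepsilon/s)$-smooth, and it lies in $\mathcal F_\beta$. It satisfies $-\frac\varepsilon2(x_i+x_j)\le h_{ij}\le0$, and it equals $-\varepsilon/2$ at $(e_i+e_j)/2$. In particular, $|\bar h|\le\varepsilon/n$. Moreover,
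$$|h_{ij}(x)|/\varepsilon\le\min\{x_i,x_j\}+\tfrac12\min\{|x_i-x_j|,s\}.$$
Therefore $h_{ij}^2/\varepsilon^2\le2x_ix_j+\frac12(x_i+x_j)\min\{s,1\}$. Averaging over pairs,
$$\operatorname{avg}_{i\ne j}h_{ij}(x)^2\le\varepsilon^2\Big(\frac2{n(n-1)}+\frac{\min\{s,1\}}n\Big)\le\frac{4\varepsilon^2\min\{s,1\}}n .$$
For a small constant $c$, this is at most $1/(2000T)$ when
$$\varepsilon=c\min\Big\{1,\ \max\big\{\sqrt{n/T},\,(\beta n/T)^{1/3}\big\},\ n/\sqrt T\Big\}.$$
Lemma 6 now proves Theorem 2. ∎

### 5.2 A Harder Polytope

Put $N=n^{10}$ and $\mu=10\sqrt{(\log n)/n}$. The vertices will be unit vectors with
$$|\langle v_i,v_j\rangle|\le\mu\qquad(i\ne j).\tag{5}$$
Let $V$ be the matrix with columns $v_i$. For an integer $1\le\lambda\le1/\mu$, define
$$\varphi_j(x)=-\langle v_j,x\rangle+E_j(x),\qquad E_j(x)=\min_{w\in\mathbb R_+^N}\Big\{\frac\lambda2\|x-Vw\|^2+\sum_{i\ne j}w_i\big(2\mu+\langle v_j,v_i\rangle\big)\Big\}.$$
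The linear term reveals $j$ through the small inner products $\langle v_j,v_i\rangle$. The term $E_j$ is designed to cancel them on the part of $x$ that a few vertices explain.

By (5), the coefficients $2\mu+\langle v_j,v_i\rangle$ lie in $[\mu,3\mu]$, so the minimum is attained. Taking $w$ to be barycentric coordinates of $x$ shows that $0\le E_j\le3\mu$ on $\mathcal K$ and that $E_j(v_j)=0$.

The function $E_j$ is the Moreau envelope of a polyhedral convex function. It is therefore convex, and its gradient $\lambda(x-Vw)$, with $w$ a minimizer, is $\lambda$-Lipschitz. On $\mathcal K$ this gradient has norm at most $\sqrt{6\lambda\mu}\le\sqrt6$. For $n\ge n_0$ it follows that each $\varphi_j$ is convex and $4\lambda$-smooth, and that on $\mathcal K$,
$$\|\nabla\varphi_j\|\le4,\qquad|\varphi_j|\le1,\qquad\varphi_j(v_j)=-1,\qquad|\bar\varphi|\le\frac1N+4\mu\le\frac1{10}.\tag{6}$$

**Lemma 7.** *For $n\ge n_0$, there are unit vectors satisfying (5) such that, for all integers $1\le\lambda\le1/\mu$ and all $x\in\mathcal K$,*
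$$\operatorname{avg}_j\big(\varphi_j(x)-\bar\varphi(x)\big)^2\le C\mu^3/\lambda .$$

*Proof.* Note that $n^{-2}\le\mu^4\le\mu^3/\lambda$.

**Step 1: a net.** Let $\mathcal A$ be the set of $\alpha\in\Delta_N$ with at most $n+1$ nonzero entries, all multiples of $n^{-3}$. Then $|\mathcal A|\le n^{15n}$. By Carathéodory's theorem, every point of $\mathcal K$ is within $1/n$ of some $V\alpha$ with $\alpha\in\mathcal A$. By the gradient bound in (6), it suffices to treat these points.

**Step 2: decoupled functions.** Put $m=n^3$ and $R=7\sqrt{\mu/\lambda}$. Let $J\subseteq[N]$ have size $m$, and let $\alpha\in\mathcal A$ vanish on $J$. For a unit vector $u$, define
$$\Phi_{J,\alpha}(u)=\inf\Big\{\frac\lambda2\|\rho-su\|^2-\langle u,\rho\rangle+2\mu\sum_{i\notin J}w_i\Big\},\qquad\rho=V\alpha-\sum_{i\notin J}w_iv_i .\tag{7}$$
The infimum is over $w_i\ge0$ and $s$ subject to $\|\rho\|\le R$ and $0\le s\le4\mu$. The choice $w=\alpha$, $s=0$ is feasible.

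This function does not depend on the vectors indexed by $J$. On the unit sphere, each expression in (7) is affine in $u$, with slope of norm $(1+\lambda s)\|\rho\|\le5R$. Hence $\Phi_{J,\alpha}$ is $5R$-Lipschitz.

**Step 3: choosing the vertices.** Call $J$ *regular* if the following holds for every $\lambda$ and every $\alpha\in\mathcal A$ vanishing on $J$: for all but at most $n$ indices $j\in J$, the value $\Phi_{J,\alpha}(v_j)$ is within $5R\mu$ of the median of $\Phi_{J,\alpha}$ on the sphere.

Draw the $v_i$ independently and uniformly from the sphere. Fix $J,\alpha,\lambda$, and condition on the vectors outside $J$. By Lemma 3, the indices $j\in J$ fail this test independently, each with probability at most $n^{-40}$. A fixed $J$ is therefore irregular with probability at most
$$n\cdot n^{15n}\cdot m^n\cdot n^{-40n}\le n^{-20n}.$$
Lemma 3 also shows that (5) fails with probability at most $N^2n^{-40}$. By Markov's inequality, we can fix vertices for which (5) holds and at most a fraction $n^{-2}$ of the sets $J$ are irregular.

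**Step 4: returning to $\varphi_j$.** Fix $\lambda$ and $x=V\alpha$ with $\alpha\in\mathcal A$. For each $j$, choose a minimizer $w^j$ in the definition of $E_j(x)$ with at most $n+1$ nonzero entries. One exists by the conic Carathéodory theorem, applied to the vertices with their coefficients appended.

Call $J$ *separated* if $\alpha$ vanishes on $J$ and $w^j_i=0$ for all distinct $i,j\in J$. A uniformly random $J$ fails to be separated with probability at most $(n+1)(m+m^2)/N\le n^{-2}$.

We claim that $\varphi_j(x)=\Phi_{J,\alpha}(v_j)$ whenever $J$ is separated and $j\in J$. If $w$ vanishes on $J\setminus\{j\}$, then the objective defining $\varphi_j(x)$ equals the expression in (7), with $u=v_j$ and $s=w_j$. So $\Phi_{J,\alpha}(v_j)\ge\varphi_j(x)$, and it remains to check that $w^j$ satisfies the two constraints.

Since $E_j(x)\le3\mu$, we have $\sum_{i\ne j}w^j_i\le3$ and $\|\rho-sv_j\|\le\sqrt{6\mu/\lambda}$. Optimality in the $j$-th coordinate gives $s=\max\{0,\langle v_j,\rho\rangle\}$. By (5) and $\alpha_j=0$, this is at most $\mu+3\mu$. Thus $\|\rho\|\le\sqrt{6\mu/\lambda}+4\mu\le R$, which proves the claim.

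**Step 5: averaging.** If $J$ is regular and separated, the average of $(\varphi_i(x)-\varphi_j(x))^2$ over distinct $i,j\in J$ is at most $(10R\mu)^2+8n/m$. For every other $J$ it is at most $4$. Averaging over $J$ gives
$$\operatorname{avg}_{i\ne j}\big(\varphi_i(x)-\varphi_j(x)\big)^2\le4900\,\mu^3/\lambda+16n^{-2}.$$
The variance is at most half of this quantity. ∎

To finish, take $h_j=\varepsilon\varphi_j$ with
$$\varepsilon=c\min\Big\{1,\ \frac{(\beta/T)^{1/3}}\mu,\ \frac1{\mu^2\sqrt T}\Big\},\qquad\lambda=\Big\lfloor\min\Big\{\frac\beta{4\varepsilon},\frac1\mu\Big\}\Big\rfloor\ge1 .$$
By (6), $h_j\in\mathcal F_\beta$. By Lemma 7, the variance of the family is at most
$$C\varepsilon^2\mu^3/\lambda\le2C\max\{4\varepsilon^3\mu^3/\beta,\ \varepsilon^2\mu^4\},$$
which is at most $1/(2000T)$ for small $c$. The other hypotheses of Lemma 6 follow from (6), and that lemma proves Theorem 3. ∎

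## 6 Further Related Work

Approximating a point by an average of random vertices is Maurey's method (Pisier, 1981). The related sparsity of Frank–Wolfe iterates is discussed by Jaggi (2013). Streeter and Golovin (2008) assembled one action from the choices of several learners for submodular objectives. Brukhim and Hazan (2021) combined Frank–Wolfe boosting with spherical gradient estimates. On the simplex, our estimator is the score-function estimator of Williams (1992).

For $k=1$ and $\beta=0$, Algorithm 1 is a centered form of the linear bandit algorithm of Dani et al. (2008) and Bubeck et al. (2012). Bonuses based on the inverse covariance appear in Bartlett et al. (2008). Neu and Olkhovskaya (2020) studied misspecification with adversarial losses.

Shamir (2013) proved an $n\sqrt T$ lower bound for smooth, strongly convex losses. Hu et al. (2016) proved a $T^{2/3}$ barrier for smooth losses, for algorithms that see only a biased, noisy gradient oracle. The closest result on intermediate horizons is by Rajaraman and Han (2026). They show that $\sqrt n\,T^{3/4}$ is optimal, up to logarithms, for Lipschitz losses on the ball when $n^2\lesssim T\lesssim n^{10/3}$. Lower bounds caused by limited access to a linear optimization oracle (Aggarwal, 2026; Weibel et al., 2026) concern a different restriction from ours.

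Portfolio selection with full information goes back to Cover (1991). Ito et al. (2018) studied cardinality constraints in a model where the investor sees the separate price relatives of the assets held.

## 7 Conclusion

Averaging random vertices is a near-optimal way to explore smooth losses, on the simplex and in the worst case over polytopes with polynomially many vertices. We have not determined the minimax regret beyond the ranges in Table 1, or its dependence on $N$ when $N$ is exponentially large. Algorithm 1 also needs the list of vertices, and we do not know whether a linear optimization oracle alone suffices for the same guarantee.

## Appendix A: Proof of Theorem 4

The losses satisfy $|f_t|\le2a$. Their Hessians are $r_tr_t^\top/\langle r_t,x\rangle^2$, so they are $16a^2$-smooth. Theorem 1 gives the upper bound and the bound on the number of assets.

For the lower bound, we apply the averaging argument of Auer et al. (2002) within groups of assets. The vector $r_t=\mathbf 1$ gives zero loss, so the minimax regret is nondecreasing in $T$. We may therefore assume that $n\le T\le c_1n^4/a^2$ for a small constant $c_1$.

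**The market.** Define $c_0$ by $73\sqrt{40c_0}=\frac14$, and put
$$b=\frac a3,\qquad\theta=\max\Big\{\sqrt{\frac{c_0n}T},\Big(\frac{c_0bn}{3T}\Big)^{1/3}\Big\},\qquad k=\max\Big\{4,\Big\lceil\frac{48b}\theta\Big\rceil\Big\},\qquad\tau=\min\Big\{1,\frac{3\theta}{2b}\Big\}.$$
Then $\theta\le\frac12$ and $k\tau\le73$. For small $c_1$ we also have $k\le n/4$.

Form $k$ disjoint groups of $m=\lfloor n/k\rfloor\ge4$ assets. Independently in each group, with probability $\frac12$, mark one uniformly chosen asset. Let $S$ be the set of marked assets.

In each round, independently, set $r(i)=e^\zeta(1+b\xi_i)\in[1-a,1+a]$. Here the $\xi_i$ are independent signs with mean $\theta\mathbf 1\{i\in S\}$. The variable $\zeta$ is independent of them, with density $\phi(z)=b^{-1}\cos^2(\pi z/(2b))$ on $[-b,b]$.

**The cost of a portfolio.** For $|z|\le\frac16$ we have $-z+z^2/3\le-\log(1+z)\le-z+z^2$. Also, $\mathbb E\langle\xi,y\rangle^2\ge\|y\|^2$. The expected loss of $y$ given $S$ is therefore at least
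$$-b\theta\sum_{i\in S}y_i+\frac{b^2}3\|y\|^2\ \ge\ -b\theta\sum_{i\in S}\min\{y_i,\tau\}+\frac{b^2}6\|y\|^2 .$$
When $\tau<1$, this step uses $y_i-\min\{y_i,\tau\}\le y_i^2/(4\tau)$.

As the comparator, take the uniform portfolio on $S$, or any single asset if $S$ is empty. We have $\Pr(S=\emptyset)\le\frac1{16}$ and $\mathbb E[1/\max\{|S|,1\}]\le4/k$. Its expected loss is thus at most
$$-\tfrac{15}{16}b\theta+4b^2/k+b^2\theta^2\le-\tfrac34b\theta .$$
Put $X_i=\sum_t\min\{y_{t,i},\tau\}$. The regret $\bar{\mathcal R}$, averaged over the random market, satisfies
$$\bar{\mathcal R}\ge b\theta\Big(\frac{3T}4-H\Big)+\frac{b^2Q}6,\qquad H=\mathbb E\sum_{i\in S}X_i\le T,\qquad Q=\mathbb E\sum_t\|y_t\|^2\le T .\tag{8}$$

**The information in one return.** Fix $y$, an asset $i$, and the marks of the other assets. Let $p_\pm$ be the density of $\log\langle r,y\rangle$ given $\xi_i=\pm1$. The density is $p_0=(p_++p_-)/2$ if $i$ is unmarked, and $p_1=p_0+\theta(p_+-p_-)/2\ge p_0/2$ if it is marked.

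Flipping $\xi_i$ shifts the observation by at most $4by_i$, and $\int((\sqrt\phi)')^2=(\pi/(2b))^2$. By joint convexity of the squared Hellinger distance,
$$\mathrm{KL}(p_0\|p_1)\le\int\frac{(p_0-p_1)^2}{p_1}\le2\theta^2\int\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\le2\theta^2(4by_i)^2\Big(\frac\pi{2b}\Big)^2\le80\,\theta^2y_i^2 .$$

**Combining the bounds.** Fix a group $g$. Let $\mathbb E^i$ condition on asset $i\in g$ being marked, and let $\mathbb E^\emptyset$ condition on $g$ having no mark. Apply the chain rule and Pinsker's inequality given the marks in the other groups, and then average. Since $0\le X_i\le\tau T$,
$$\mathbb E^iX_i\le\mathbb E^\emptyset X_i+\tau T\Big(40\,\theta^2\,\mathbb E^\emptyset\sum_ty_{t,i}^2\Big)^{1/2}.$$
Each asset of $g$ is marked with probability $1/(2m)$, and $\mathbb E^\emptyset Y\le2\,\mathbb EY$ for $Y\ge0$. Sum over the $km\ge n/2$ grouped assets and apply Cauchy–Schwarz:
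$$H\le\frac Tm+k\tau T\sqrt{\frac{20\,\theta^2Q}{km}}\le\frac T4+73\,T\sqrt{\frac{40\,\theta^2Q}n}.$$

If $\theta^2Q\le c_0n$, then $H\le T/2$, and (8) gives $\bar{\mathcal R}\ge b\theta T/4$.

Otherwise $\theta^2T>c_0n$, so the definition of $\theta$ forces $\theta^3T=c_0bn/3$. Then $b^2Q/6>b\theta T/2$, and (8) with $H\le T$ again gives $\bar{\mathcal R}\ge b\theta T/4$. Substituting $b$ and $\theta$ proves the lower bound. ∎

## Appendix B: Proof of Theorem 5

We combine the log-barrier with entropy, as in Bubeck et al. (2018). Let $\psi(w)=-4\log w+nw\log w$, $\ \eta=\sqrt{(\log T)/T}$, and $\mathcal X=\{x\in\Delta_n:x_i\ge1/T\text{ for all }i\}$.

> **Algorithm 2: Coordinate Perturbation**
>
> For $t=1,\dots,T$:
> 1. Let $x_t$ minimize $\eta\sum_{s<t}\langle g_s,x\rangle+\sum_i\psi(x_i)$ over $\mathcal X$. Set $\sigma_i=\psi''(x_{t,i})^{-1/2}$.
> 2. Draw independent $\xi_i\in[-1,1]$ with density proportional to $(1-\xi^2)^5$. Set $Z_i=10\xi_i/(1-\xi_i^2)$.
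> 3. Play $y_t=x_t+\sum_i\sigma_i\xi_i(e_i-x_t)$, and set $g_{t,i}=f_t(y_t)Z_i/\sigma_i$.

Fix a round, condition on the past, and drop $t$. Since $\sigma_i\le x_i/2$, we have $y\in\Delta_n$. Since $\sigma_i^2\le x_i/n$, we have $\mathbb E\|y-x\|^2\le2/n$.

The variable $Z_i$ is minus the logarithmic derivative of the density of $\xi_i$. Integration by parts therefore gives $\mathbb Eg_i=\mathbb E\langle\nabla f(y),e_i-x\rangle$. For $u\in\Delta_n$, convexity now yields
$$\mathbb Ef(y)-f(u)\le\mathbb E\langle\nabla f(y),y-u\rangle\le\mathbb E\langle g,x-u\rangle+\sqrt{2/n}.\tag{9}$$

The regularizer varies by at most $5n\log T$ on $\mathcal X$. Let $D_\psi$ be the Bregman divergence of $\psi$. For $u\in\mathcal X$, the follow-the-regularized-leader inequality (Lattimore and Szepesvári, 2020, Chapter 28) states that
$$\sum_t\langle g_t,x_t-u\rangle\le\frac{5n\log T}\eta+\sum_{t,i}\ \sup_{0<w\le1}\Big\{g_{t,i}(x_{t,i}-w)-\frac{D_\psi(w,x_{t,i})}\eta\Big\}.\tag{10}$$

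On $(0,2x_i]$ we have $\psi''\ge1/(4\sigma_i^2)$. If $\eta|Z_i|\le\frac12$, the concave function in braces has nonpositive derivative at $w=2x_i$. Its supremum is then at most $2\eta\sigma_i^2g_i^2\le2\eta Z_i^2$.

If $\eta|Z_i|>\frac12$, the supremum is at most $|g_i|\le3T|Z_i|\le48\,T\eta^4|Z_i|^5$.

Since $\mathbb E|Z_i|^5\le C$ and $T\eta^4\le C\eta$, each supremum in (10) has expectation at most $C\eta$. Replacing the best fixed point $u$ by $(1-n/T)u+\mathbf 1/T\in\mathcal X$ costs at most $2n$ in total. By (9) and (10),
$$\mathcal R_T\le\frac{5n\log T}\eta+C\eta nT+T\sqrt{2/n}+2n\le C\Big(n\sqrt{T\log T}+\frac T{\sqrt n}\Big).\qquad∎$$
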